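\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bull}{\mbox{$\;\;\;$\vrule height .9ex width .8ex depth -.1ex}}
\newenvironment{proof}{\par\smallbreak\noindent{\bf Proof.~}}
{\unskip\nobreak\hfill \bull \par\medbreak}
\newenvironment{proofof}[1]{\par\smallbreak\noindent{\bf Proof of~#1.~}}
{\unskip\nobreak\hfill \bull \par\medbreak}

\newcommand{\refeq}[1]{(\ref{eq:#1})}
\newcommand{\setdef}[2]{\left\{ \hspace{0.5mm} #1 : \hspace{0.5mm} #2 \right\}}
\newcommand{\tw}[1]{\mathit{tw}(#1)}
\newcommand{\og}[1]{\mathit{og}(#1)}
\newcommand{\ball}[2]{\mathrm{Ball}(#1,#2)}
\newcommand{\Z}{\mathbb{Z}}

\title{On the odd girth and the width of coloring problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

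\begin{document}

\maketitle

\begin{abstract}
If a graph $G$ has no homomorphism to a graph $H$, the width $W_H(G)$ is the
least $k$ for which the $k$-consistency algorithm detects this.
Atserias, Dawar, and Verbitsky proved that $W_{K_3}(G)$ exceeds $1/16$ of the
girth of $G$. We show that the girth can be replaced by the odd girth $\og G$,
and $K_3$ by any non-bipartite graph $H$:
$$
W_H(G)\ge\frac{\og G-1}{4\,\og H+2}.
$$
In graph-theoretic terms, every graph of treewidth $t$ and odd girth greater than
$(8m+6)(t+1)+1$ maps homomorphically to the cycle $C_{2m+1}$. For $t\ge3$ this is
optimal up to an absolute constant factor.

The proof rests on a result about arbitrary graphs of treewidth $t$. For every
$r$, such a graph has a 2-coloring in which each monochromatic set connected by
steps of length at most $r$ lies in a ball of radius $O(rt)$. This is the optimal
order of magnitude in the theorem that graphs of bounded treewidth have
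Assouad--Nagata dimension at most one.

We also consider more colors. The maximum chromatic number of a graph of
treewidth at most $t$ and odd girth at least $g$ is $\Theta(\log t/\log g)$ if
$\log^3t\le g\le t$, and $t^{\Theta(1/g)}$ if $g\le\log t/\log\log t$.
For fixed $q\ge3$ and large $g$, the minimum $K_q$-width of a non-$q$-colorable
graph of odd girth at least $g$ is $g^{\Theta(q)}$.
\end{abstract}

\section{Introduction}

\paragraph{The width of an instance.}

We write $G\to H$ if the graph $G$ has a homomorphism to the graph $H$.
When $G\not\to H$, the \emph{$H$-width} $W_H(G)$ is the least number of pebbles
with which Spoiler wins the existential pebble game on $G$ and $H$. It is also the
least level of local consistency that refutes $G\to H$. By treewidth duality,
$W_H(G)-1$ is the least treewidth of a graph $F$ such that $F\to G$ and $F\not\to H$.

Atserias, Dawar, and Verbitsky \cite{ADV} prove two kinds of lower bounds for
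$W(G)=W_{K_3}(G)$. They construct particular graphs on $n$ vertices whose width is
$\Omega(n)$. They also give a bound for \emph{every} non-3-colorable graph: its
width exceeds $1/16$ of its girth. For $H=K_3$, this improves a theorem of
Ne\v{s}et\v{r}il and Zhu \cite{NesetrilZ96}, which applies to each non-bipartite
$H$ but is sublogarithmic in the girth. The present paper is about bounds of the
second kind.

\paragraph{Girth and odd girth.}

The \emph{odd girth} $\og G$ is the length of a shortest odd cycle in $G$. Large
girth means that $G$ is locally a tree, whereas large odd girth means only that $G$
is locally bipartite. The difference is substantial. The girth of a non-3-colorable
graph is $O(\log n)$, but its odd girth can be $\Theta(\sqrt n)$. Graphs whose
chromatic number is large for topological reasons, such as quadrangulations of the
projective plane \cite{Youngs96}, typically have girth 4 and can have any odd
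girth. Moreover, $F\to G$ implies $\og F\ge\og G$. Hence the function
$$
w_H(g)=\min\setdef{W_H(G)}{G\not\to H,\ \og G\ge g}
$$
has a direct graph-theoretic meaning: $w_H(g)-1$ is the least treewidth of a graph
of odd girth at least $g$ that does not map to $H$.

Kostochka, Kr\'al', Sereni, and Stiebitz \cite{KKSS}, answering a question of Pan and
Zhu, proved that graphs of treewidth $t$ and sufficiently large odd girth map to
any prescribed odd cycle. Thus $w_H(g)$ tends to infinity for each non-bipartite $H$.
The odd girth required by their proof is at least exponential in $t$.

\paragraph{Odd cycles and 3-colorability.}

Our main result determines the required odd girth up to a constant factor.
We prove (Theorem \ref{thm:cycle}) that
\begin{equation}\label{eq:main}
\tw G\le t\ \text{ and }\ \og G>(8m+6)(t+1)+1\quad\Longrightarrow\quad G\to C_{2m+1}.
\end{equation}
For all $m\ge1$ and $t\ge3$, odd girth $mt/4$ does not suffice
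(Proposition \ref{prop:tight}). It follows that
$$
w_{C_{2m+1}}(g)=\Theta(g/m)\qquad\text{for } g\ge 2m+1.
$$
In particular, every non-3-colorable graph satisfies
$$
W(G)\ge\frac{\og G-1}{14},
$$
which contains the girth bound of \cite{ADV}.

\paragraph{Colorings with small components.}

We obtain \refeq{main} from a theorem that makes no assumption about cycles
(Theorem \ref{thm:layering}). For every $p\ge2$, the vertices of a graph of treewidth
$t$ can be arranged in $p$ cyclically ordered layers, with edges only inside a layer
or between consecutive layers, so that the removal of any one layer leaves components
that lie in balls of radius $(2p-1)(t+1)$.

One consequence is that, for every $r\ge1$, the graph has a 2-coloring in which each
monochromatic set connected by steps of length at most $r$ lies in a ball of radius
\begin{equation}\label{eq:nagata}
(4r+3)(t+1).
\end{equation}
The existence of some bound $f(t,r)$ is the theorem of Bonamy et al.\ \cite{Bonamy24}
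that graphs of bounded treewidth have asymptotic dimension at most one.
Liu \cite{Liu23} and Distel \cite{Distel23} obtained bounds of the form $f(t)\,r$,
which is the corresponding statement for the Assouad--Nagata dimension.
These proofs use an induction on the size of the separators that loses a factor in
each step. The bound \refeq{nagata} is optimal up to a constant factor.

\paragraph{More colors.}

A different argument handles larger numbers of colors. Every graph of treewidth
$t\ge2$ has a 16-coloring in which each monochromatic component lies within distance
$O(\log t)$ of a set of $t+1$ vertices (Theorem \ref{thm:bag}). This allows us to
transfer results about graphs with $t$ \emph{vertices} to graphs of \emph{treewidth}
$t$. Let $\chi(t,g)$ be the maximum chromatic number of a graph of treewidth at most
$t$ and odd girth at least $g$. We prove (Theorem \ref{thm:chi}) that, for large $t$,
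$$
\chi(t,g)=
\begin{cases}
t^{\Theta(1/g)}&\text{if } 3\le g\le\log t/\log\log t,\\
\Theta(\log t/\log g)&\text{if }\log^3t\le g\le t.
\end{cases}
$$
For $g>14t+15$ we have $\chi(t,g)\le3$ by \refeq{main}. For each fixed $q\ge3$ and
all large odd $g$, we also show that
$$
g^{q/64}\le w_{K_q}(g)\le2g^{q-2}.
$$
The upper bound has the right order for $q=3$. We do not determine the exact
exponent for $q\ge4$.

\paragraph{Related work: Small treewidth and few vertices.}

The exact odd girth needed in \refeq{main} is known for $t=2$ from the work of
Pan and Zhu \cite{PanZ02}. For $t=3$, the value $6m-1$ is announced in
\cite{Partial27}. Dvo\v{r}\'ak and Kawarabayashi \cite{DvorakK17} show that
$\chi(t,5)=\lceil(t+3)/2\rceil$. With the number of vertices in place of the
treewidth, the relation between the odd girth and the chromatic number was found by
Kierstead, Szemer\'edi, and Trotter \cite{KST84}, and colorings with small components
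were studied by Linial and Saks \cite{LinialS93}. Filtser et al.\ \cite{Filtser24}
show that graphs of treewidth $t$ behave like graphs on $t$ vertices with respect to
\emph{random} partitions into parts of small diameter.

Two known ideas enter Section \ref{s:layering}. Wrapping a cluster in new layers of
color when it meets another cluster is used in the online 3-coloring algorithm of
Akbari et al.\ \cite{Akbari23}. Bounding the radius of a cluster by the total growth of
its subclusters is familiar from moat-growing algorithms \cite{GoemansW95}. What makes
our bound depend on $t$ only is an operation that removes layers once they
contain no vertex of the current bag.

\section{Treewidth duality and elimination trees}\label{s:prelim}

\paragraph{Graph-theoretic preliminaries.}

Graphs are finite and simple, $t\ge1$ throughout, and logarithms are binary. Colorings
need not be proper unless we say so. A \emph{monochromatic component} is a connected
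component of the subgraph induced by a color class. We write $d(x,y)$ for the distance
in $G$ and $\ball x\rho$ for the set of vertices at distance at most $\rho$ from $x$.
A set of vertices has \emph{weak radius} at most $\rho$ if it is contained in
$\ball x\rho$ for some vertex $x$ of $G$.

\begin{lemma}\label{lem:balls}
Let $\rho,\rho_1,\rho_2$ be non-negative integers.
\begin{enumerate}
\item If $\og G>2\rho+1$, then every set of weak radius at most $\rho$ induces a
bipartite subgraph.
\item If two intersecting sets have weak radii at most $\rho_1$ and $\rho_2$, then
their union has weak radius at most $\rho_1+\rho_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1.} Color the ball by the parity of the distance from its center. A monochromatic
edge would give an odd closed walk of length at most $2\rho+1$.

{\bf 2.} The centers $x_1$ and $x_2$ are at distance at most $\rho_1+\rho_2$. A shortest
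path between them contains a vertex $x$ with $d(x,x_1)\le\rho_2$ and
$d(x,x_2)\le\rho_1$. Take $x$ as the new center.
\end{proof}

\paragraph{Duality.}

We use the width only through the following characterization.

\begin{proposition}{\bf (Feder and Vardi \cite{FederV98}; see \cite[Section 2]{ADV})\ }
\label{prop:duality}
If $G\not\to H$, then $W_H(G)=\min\setdef{\tw F+1}{F\to G,\ F\not\to H}$.
\end{proposition}

\paragraph{Elimination trees.}

Let $G$ be connected and $\tw G\le t$. Take a rooted tree decomposition of width at most
$t$. By contracting and subdividing edges of the tree, we can arrange that the root bag
is a singleton and every other bag has exactly one vertex that is not in its parent bag.
Identifying each node with this vertex, we obtain a rooted tree $T$ on $V(G)$.
Write $u\preceq v$ if $u$ is on the path from the root to $v$, and $u\prec v$ if also
$u\ne v$. For $u\preceq v$, the \emph{vertical path} $[u,v]$ consists of all $w$ with
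$u\preceq w\preceq v$. The ends of every edge of $G$ are comparable in $T$.
Define the \emph{bag}
$$
B_v=\{v\}\cup\setdef{u\prec v}{u\text{ is adjacent in $G$ to some }w\succeq v}.
$$
It is contained in the corresponding bag of the decomposition, so $|B_v|\le t+1$.
We will use three properties.
\begin{enumerate}
\item[(E1)] If $uv$ is an edge of $G$ and $u\prec v$, then $u\in B_v$.
\item[(E2)] If $u\preceq v\preceq w$ and $u\in B_w$, then $u\in B_v$. If $v$ is not the
root, then $B_v\setminus\{v\}$ is a non-empty subset of the bag of its parent.
\item[(E3)] A set $X$ inducing a connected subgraph has a \emph{top}, that is, a vertex
$z\in X$ with $z\preceq x$ for all $x\in X$. If $z\preceq c\preceq x$ for some $x\in X$,
then $X$ meets $B_c$.
\end{enumerate}
These follow from the definition and from the fact that an edge of $G$ leaving the
subtree rooted at $c$ ends in $B_c\setminus\{c\}$.

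\section{Cyclic layerings}\label{s:layering}

A \emph{cyclic layering} of $G$ with \emph{period} $p$ is a map $h:V(G)\to\Z_p$ such that
$h(u)-h(v)\in\{-1,0,1\}$ for every edge $uv$. Its \emph{layers} are the sets
$L_i=h^{-1}(i)$.

\begin{theorem}\label{thm:layering}
Let $\tw G\le t$ and $p\ge2$. Then $G$ has a cyclic layering with period $p$ such that,
for every $i\in\Z_p$, each connected component of $G-L_i$ has weak radius at most
$(2p-1)(t+1)$ in $G$.
\end{theorem}

Before the proof, we derive the bound \refeq{nagata}. An \emph{$r$-component} of a
coloring is a maximal set of equally colored vertices in which any two are joined by a
sequence of vertices of that color with consecutive distances at most $r$.

\begin{corollary}\label{cor:nagata}
If $\tw G\le t$ and $r$ is a positive integer, then $G$ has a 2-coloring whose
$r$-components have weak radius at most $(4r+3)(t+1)$. For $t\ge3$, no bound smaller
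than $r(t-2)/2$ holds for all such graphs.
\end{corollary}

\begin{proof}
Let $r'$ be the odd number among $r$ and $r+1$. Apply Theorem \ref{thm:layering} with
$p=2r'$, color $r'$ consecutive layers red, and color the others blue. A path between
two red vertices that visits the middle blue layer has length at least $r'+1>r$.
Hence each red $r$-component lies in one component of the graph obtained by removing
this layer. The same holds for blue.

For the second statement, take the $(t-1)\times(t-1)$ grid with a parallel diagonal added
in every square, and replace each edge by a path of length $r$. The treewidth is at most
$t$. By the Hex theorem \cite{Gale79}, every 2-coloring has an $r$-component that meets
two opposite sides of the grid. These sides are at distance $r(t-2)$.
\end{proof}

We now prove Theorem \ref{thm:layering}, assuming without loss of generality that $G$ is
connected. We choose the values of $h$ while descending an elimination tree. For the
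vertices of the current bag we maintain integer representatives of these values, called
heights. A new vertex is placed as low as the heights of the others allow. The heights of
old vertices are changed only by multiples of $p$, in such a way as to keep them small.

\paragraph{Landscapes.}

A \emph{landscape} on a non-empty set $S\subseteq V(G)$ is a function $D:S\to\Z$ such that
$$
|D(u)-D(w)|\le d(u,w)\qquad\text{for all }u,w\in S.
$$
We call $D(u)$ the \emph{height} of $u$. For an integer $\lambda\le D(u)$, the \emph{disc}
of $u$ at level $\lambda$ is the ball $\ball u{D(u)-\lambda}$ in $G$. Consider the vertices
of height at least $\lambda$, and link two of them if their discs at level $\lambda$
intersect. The resulting connected components are the \emph{$\lambda$-clusters}. The
\emph{region} of a $\lambda$-cluster is the union of the discs of its vertices at level
$\lambda$. Every $(\lambda+1)$-cluster is contained in a $\lambda$-cluster.

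We use four operations.
\begin{itemize}
\item \emph{Restriction} to a non-empty subset of $S$.
\item \emph{Insertion} of a vertex $v\notin S$ at the height
$D(v)=\max_{u\in S}\big(D(u)-d(u,v)\big)$.
\item \emph{Raising}: add $p$ to all heights.
\item \emph{Lowering at level $\lambda$}: choose a $\lambda$-cluster $C$ all of whose
vertices have height at least $\lambda+2p-1$, and subtract $p$ from the heights in $C$.
\end{itemize}
None of them changes the height of an existing vertex modulo $p$.

Fix a residue $i\in\Z_p$. Let $u\in S$ and $D(u)\not\equiv i\pmod p$. The \emph{base} of
$u$ is the largest integer $\beta<D(u)$ congruent to $i$; thus $\beta\ge D(u)-(p-1)$. The
\emph{territory} of $u$ is the region of the $\beta$-cluster containing $u$. Two such
vertices are \emph{mates} if they have the same base $\beta$ and lie in the same
$\beta$-cluster. This is an equivalence relation, and mates have the same territory.

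\begin{lemma}\label{lem:monotone}
Each of the four operations produces a landscape. Moreover, for every residue $i$, the
following holds for the vertices that are present before and after the operation and have
height not congruent to $i$.
\begin{enumerate}
\item The new territory of a vertex is contained in its old territory.
\item Vertices that are mates after the operation were mates before it.
\end{enumerate}
\end{lemma}

\begin{proof}
This is clear for restriction and raising.

Consider the insertion of $v$, and let the maximum be attained at $u^*$. For every
$u\in S$ we have $D(v)\ge D(u)-d(u,v)$, and also
$$
D(v)=D(u^*)-d(u^*,v)\le D(u)+d(u,u^*)-d(u^*,v)\le D(u)+d(u,v).
$$
So the result is a landscape. At each level $\lambda\le D(v)$, the disc of $v$ is contained
in the disc of $u^*$. Therefore $v$ joins the cluster of $u^*$, no two clusters merge, and
no region changes.

Consider the lowering of a $\lambda$-cluster $C$, and denote the new heights by $D'$. All
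new heights in $C$ are at least $\lambda+p-1$. To see that $D'$ is a landscape, we need
only check that $D(w)-D'(u)\le d(u,w)$ for $u\in C$ and $w\notin C$. If $D(w)<\lambda$, the
left side is negative. Otherwise $u$ is outside the disc of $w$ at level $\lambda$, and so
$d(u,w)>D(w)-\lambda\ge D(w)-D'(u)$.

Every disc at a level $\mu\ge\lambda$, old or new, is contained in the old disc of the same
vertex at level $\lambda$. Hence, both before and after the operation, a $\mu$-cluster with
$\mu\ge\lambda$ is either contained in $C$ or disjoint from $C$.

Let $u\in C$ have old base $\beta$. Then $\beta\ge\lambda+p$, and the new base is
$\beta-p\ge\lambda$. Thus the clusters defining its old and new territories are contained
in $C$. The old discs of $C$ at level $\beta$ are exactly the new discs of $C$ at level
$\beta-p$. So $u$ keeps both its territory and its set of mates.

Let $u\notin C$. Its base is unchanged, and the discs at that level can only shrink or
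disappear. Therefore its cluster and its territory can only shrink. By the preceding
paragraph it has no mate in $C$, and its mates outside $C$ were its mates before.
\end{proof}

Call a landscape \emph{reduced} if all heights are at least $p-1$ and no lowering is
possible at any level $\lambda\ge0$. Every landscape can be transformed into a reduced one.
First raise it until all heights are at least $p-1$. Then lower at non-negative levels as
long as possible. Each such step keeps all heights at least $p-1$ and decreases their sum,
so the process stops.

\begin{lemma}\label{lem:reduced}
In a reduced landscape on $S$, every territory has weak radius at most $(2p-1)|S|$.
\end{lemma}

\begin{proof}
For a $\lambda$-cluster $C$, let $n(\lambda,C)$ be the number of pairs $(\mu,C')$ such that
$\mu>\lambda$ and $C'\subseteq C$ is a $\mu$-cluster. We show by downward induction on
$\lambda$ that the region of $C$ has weak radius at most $n(\lambda,C)$.

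The set $C$ consists of some $(\lambda+1)$-clusters $C_1,\ldots,C_l$, where $l\ge0$, and
some vertices of height exactly $\lambda$. Its region is the union of these single vertices
and of the closed neighborhoods of the regions of $C_1,\ldots,C_l$. The intersection graph
of these sets is connected. Adding them one at a time and using Lemma \ref{lem:balls}.2,
we bound the weak radius by
$$
\sum_{j=1}^l\big(n(\lambda+1,C_j)+1\big)=n(\lambda,C).
$$

In a reduced landscape all bases are non-negative, so it remains to estimate $n(\lambda,C)$
for $\lambda\ge0$. Consider a pair $(\mu,C')$ counted by it. Since $C'$ cannot be lowered at
level $\mu$, it contains a vertex $u$ with $\mu\le D(u)\le\mu+2p-2$. For a given $u$ there
are at most $2p-1$ such levels $\mu$, and $u$ and $\mu$ determine $C'$. Hence
$n(\lambda,C)\le(2p-1)|C|$.
\end{proof}

\begin{proofof}{Theorem \ref{thm:layering}}
Fix an elimination tree. Going down from the root, we define a reduced landscape $D_v$ on
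each bag $B_v$. At the root, choose any height and reduce. For any other vertex $v$, take the
landscape of its parent, restrict it to $B_v\setminus\{v\}$, insert $v$, and reduce. This is
possible by (E2). Set $h(v)=D_v(v)\bmod p$.

The operations preserve residues, so $D_v(u)\equiv h(u)\pmod p$ for all $u\in B_v$. If $uv$ is
an edge with $u\prec v$, then $u\in B_v$ by (E1), and
\begin{equation}\label{eq:edge}
|D_v(u)-D_v(v)|\le1.
\end{equation}
Thus $h$ is a cyclic layering.

Fix $i\in\Z_p$. For $u\in B_v\setminus L_i$, let $U_v(u)$ be the territory of $u$ in $D_v$.
Going down from the root, we assign to each $v\notin L_i$ a vertex $z(v)\notin L_i$, its
\emph{leader}, so that the following two conditions hold at every vertex $v$ of $G$.
\begin{enumerate}
\item[(P1)] Mates in $D_v$ have the same leader.
\item[(P2)] If $u\in B_v\setminus L_i$ has leader $z$, then $U_v(u)\subseteq U_z(z)$.
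\end{enumerate}
For the vertices of $B_v$ other than $v$, both conditions are inherited from the parent by
Lemma \ref{lem:monotone}. Suppose that $v\notin L_i$. If $v$ has mates in $D_v$ other than
itself, then they are mates of each other and have a common leader. We give $v$ this leader.
Since $v$ has the same territory as its mates, (P1) and (P2) hold. If $v$ has no other mate,
we set $z(v)=v$, and again both conditions hold.

Let $uv$ be an edge of $G-L_i$ with $u\prec v$. Neither height in \refeq{edge} is congruent to
$i$, so $u$ and $v$ have the same base in $D_v$. Their discs at this level have radius at least
1 and therefore intersect. Thus $u$ and $v$ are mates, and $z(u)=z(v)$ by (P1).

Consequently, all vertices $v$ of a component of $G-L_i$ have the same leader $z$. By (P2), each
of them satisfies $v\in U_v(v)\subseteq U_z(z)$. By Lemma \ref{lem:reduced}, the set $U_z(z)$
has weak radius at most $(2p-1)(t+1)$.
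\end{proofof}

\section{A tight bound for odd cycles}\label{s:cycles}

\begin{theorem}\label{thm:cycle}
Let $m\ge1$. If $\tw G\le t$ and $\og G>(8m+6)(t+1)+1$, then $G\to C_{2m+1}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:layering} with $p=2m+2$. The bound on the weak radius is
$(4m+3)(t+1)$. By Lemma \ref{lem:balls}.1, there are proper colorings $\alpha$ of $G-L_0$ and
$\gamma$ of $G-L_{m+1}$ with colors 0 and 1. Let $j(x)\in\{0,\ldots,m+1\}$ be the cyclic
distance from $h(x)$ to $0$ in $\Z_p$. It changes by at most 1 along an edge.

For $a\in\Z$ and $b\in\{0,1\}$, let $\phi(a,b)$ be the member of $\{a,a+1\}$ with parity $b$.
Note that
\begin{equation}\label{eq:phi}
|a-a'|\le1\text{ and }b\ne b'\quad\Longrightarrow\quad|\phi(a,b)-\phi(a',b')|=1.
\end{equation}
Define $f:V(G)\to\Z$ by
$$
f(x)=\begin{cases}
\phi(0,\gamma(x))&\text{if }j(x)=0,\\
\phi(j(x),\gamma(x))&\text{if }1\le j(x)\le m\text{ and }\alpha(x)=\gamma(x),\\
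\phi(-j(x),\gamma(x))&\text{if }1\le j(x)\le m\text{ and }\alpha(x)\ne\gamma(x),\\
\phi(m+1,\alpha(x))&\text{if }j(x)=m+1.
\end{cases}
$$
We check that $f(x)-f(y)\equiv\pm1\pmod{2m+1}$ for every edge $xy$.

If both ends avoid $L_0\cup L_{m+1}$, then they fall under the same line of the definition,
because $\alpha$ and $\gamma$ both change along the edge. It follows that \refeq{phi} applies to
every edge with no end in $L_{m+1}$. Now let $x\in L_{m+1}$, so that $j(y)\in\{m,m+1\}$. If $y$
falls under the second or the fourth line, then $f(y)=\phi(j(y),\alpha(y))$. If it falls under
the third line, then
$$
f(y)=\phi(-m,1-\alpha(y))=\phi(m+1,\alpha(y))-(2m+1).
$$
In either case the claim follows from \refeq{phi}. So $f\bmod(2m+1)$ is a homomorphism to
$C_{2m+1}$.
\end{proof}

\begin{corollary}\label{cor:width}
If $H$ is not bipartite and $G\not\to H$, then
$$
W_H(G)\ge\frac{\og G-1}{4\,\og H+2}.
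$$
\end{corollary}

\begin{proof}
Let $\og H=2m+1$. By Proposition \ref{prop:duality}, there is a graph $F$ with $F\to G$,
$F\not\to H$, and $\tw F+1=W_H(G)$. Since $H$ contains $C_{2m+1}$, we have
$F\not\to C_{2m+1}$. Theorem \ref{thm:cycle} gives $\og G\le\og F\le(8m+6)W_H(G)+1$.
\end{proof}

The matching examples are classical. For a graph $F$ and $l\ge1$, the \emph{generalized
Mycielskian} $M_l(F)$ has the vertices $(x,j)$, where $x\in V(F)$ and $0\le j<l$, and one more
vertex, the \emph{apex}. We call $j$ the \emph{row} of $(x,j)$. For adjacent $x$ and $y$, the
vertices $(x,j)$ and $(y,j')$ are adjacent if $|j-j'|=1$ or $j=j'=0$. The apex is adjacent to all
of row $l-1$. An odd cycle avoiding the apex projects to an odd closed walk in $F$. An odd cycle
through the apex must use an edge inside row 0. Therefore
\begin{equation}\label{eq:myc}
\og{M_l(F)}\ge\min\{\og F,\ 2l+1\}.
\end{equation}
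The next proof is the usual winding number argument; cf.\ \cite{Youngs96,DeVos05}.

\begin{proposition}\label{prop:tight}
For all $m,l\ge1$ there is a graph $G\not\to C_{2m+1}$ with $\tw G\le3l$ and
$\og G\ge m(2l+1)/2$.
\end{proposition}

\begin{proof}
Let $M=M_l(C_{2l+1})$, where the cycle has vertex set $\Z_{2l+1}$. Let $s$ be the largest odd
number not exceeding $m$, so that $s\ge m/2$. Obtain $G$ from $M$ by replacing each edge by a
path of length $s$. By \refeq{myc}, $\og G\ge s(2l+1)$. The graph $M$ has a path decomposition
whose $x$-th bag consists of the apex and all vertices with first coordinate $0$, $x$, or $x+1$.
Hence $\tw G\le3l$.

Suppose that $G\to C_{2m+1}$. Each step of a walk in $G$ changes the image by $+1$ or $-1$. Call
the sum of these numbers the \emph{total} of the walk, and define the total of a walk in $M$
through the corresponding walk in $G$. The total of a closed walk in $M$ is divisible by $2m+1$
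and has the parity of its length. For a closed walk of length 4, it is also at most $4s\le4m$ in
absolute value, and therefore it is 0. So two walks of length 2 with the same ends have the same
total.

Consider a closed walk that visits $(0,j),(2,j),(4,j),\ldots$, passing once through all of row
$j$ and using two edges between consecutive members of this list. Its total $\tau_j$ does not
depend on the intermediate vertices. If we take them in row $j+1$, we obtain a walk of the same
kind for row $j+1$. Thus $\tau_0=\cdots=\tau_{l-1}$. Going through the apex shows that
$\tau_{l-1}=0$, since each edge at the apex is used once in each direction. Staying in row 0 shows
that $\tau_0$ is twice the total of an odd cycle, which is not 0. This is a contradiction.
\end{proof}

For $t\ge3$, the choice $l=\lfloor t/3\rfloor$ gives a graph of treewidth at most $t$ and odd girth
at least $mt/4$ with no homomorphism to $C_{2m+1}$. So Theorem \ref{thm:cycle} is optimal up to a
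constant factor. The choice $l=\lceil g/m\rceil$, together with Proposition \ref{prop:duality} and
Corollary \ref{cor:width}, gives
$$
\frac{g-1}{8m+6}\le w_{C_{2m+1}}(g)\le3\left\lceil\frac gm\right\rceil+1.
$$

Unlike the girth bound, Corollary \ref{cor:width} can be polynomial in the number of vertices. For
example, $M_l(C_{2l+1})$ is non-3-colorable and has $n=l(2l+1)+1$ vertices. Its width is between
$l/7$ and $3l+1$, that is, $\Theta(\sqrt n)$.

\section{Colorings with components close to one bag}\label{s:bag}

\begin{theorem}\label{thm:bag}
Let $\tw G\le t$, let $s$ be a positive integer, and set $\rho=4\lfloor(\log t)/s\rfloor+7$. Then
$G$ has a coloring with $8(s+1)$ colors such that, for every monochromatic component $Z$, there is
a set $B$ of at most $t+1$ vertices with $d(x,B)\le\rho$ for all $x\in Z$.
\end{theorem}

We may assume that $G$ is connected. Fix an elimination tree. We will assign to each vertex $x$ an
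ancestor $c(x)$ whose bag is close to $x$, so that $c$ is constant on monochromatic components. The
difficulty is that one edge of $G$ can span an arbitrarily long vertical path. We therefore measure
a path by the number of vertices that stay in all its bags, which is bounded in terms of $t$. Each
value of this number defines a system of checkpoints in the tree, and $x$ uses a system suited to its
neighborhood. The first lemma lets adjacent vertices agree on the system. Set
$K=\lfloor(\log t)/s\rfloor+1$.

\begin{lemma}\label{lem:round}
For every function $a:V(G)\to\{0,\ldots,t\}$ there are a function $\theta:V(G)\to\{0,\ldots,t\}$ and
a coloring of $G$ with $4(s+1)$ colors such that
\begin{enumerate}
\item $\theta(x)$ is between the minimum and the maximum of $a$ on $\ball xK$;
\item $\theta(x)=\theta(y)$ for adjacent vertices $x,y$ of the same color.
\end{enumerate}
\end{lemma}

\begin{proof}
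Let $b(x)$ be the least non-negative integer such that $|a(x)-a(y)|<2^{b(x)+1}$ for all neighbors
$y$ of $x$. If $b(x)\ge1$, then $|a(x)-a(y)|\ge2^{b(x)}$ for some neighbor $y$. In particular,
$b(x)\le\log t$. Define
$$
e(x)=\max_{y\in V(G)}\big(b(y)-s\,d(x,y)\big).
$$
Then $e(x)\ge b(x)\ge0$, and $e$ changes by at most $s$ along an edge. The maximum is attained at a
vertex $y$ with $d(x,y)\le K-1$ and $b(y)\ge e(x)$.

Let $I(x)$ be the interval between the minimum and the maximum of $a$ on $\ball xK$. It contains
$a(x)$. If $e(x)\ge1$, then its length is at least $2^{e(x)}$, because the ball contains $y$ and all
neighbors of $y$. In every case, $I(x)$ contains a multiple of $2^{e(x)}$ that differs from $a(x)$ by
less than $2^{e(x)}$. Let $\theta(x)$ be such a multiple, and give $x$ the color
$$
\big(e(x)\bmod(s+1),\ \ \theta(x)/2^{e(x)}\bmod4\big).
$$
If $x$ and $y$ are adjacent and have the same color, then $e(x)=e(y)=e$ and
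$$
|\theta(x)-\theta(y)|<2^e+2^{e+1}+2^e=4\cdot2^e.
$$
This difference is divisible by $4\cdot2^e$, so it is zero.
\end{proof}

For a vertical path $[u,v]$, let $N[u,v]$ be the number of proper ancestors of $u$ in $B_v$. We have
$0\le N[u,v]\le t$. By (E2), this number can only decrease when the path is extended at either end.

For $\theta\in\{0,\ldots,t\}$, define the \emph{$\theta$-checkpoints} going down the tree. The root
is a $\theta$-checkpoint. Any other vertex $v$ is a $\theta$-checkpoint if $N[c,v]\le\theta$, where
$c$ is the last $\theta$-checkpoint among the proper ancestors of $v$. The \emph{index} of a
$\theta$-checkpoint $c$ is the number of $\theta$-checkpoints $c'\preceq c$.

\begin{lemma}\label{lem:check}
Let $u\preceq v$.
\begin{enumerate}
\item If $N[u,v]\le\theta$, then $[u,v]$ contains a $\theta$-checkpoint.
\item If $N[u,v]\ge\theta$ and $u\in B_v$, then $[u,v]\setminus\{u\}$ contains at most one
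$\theta$-checkpoint.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1.} Otherwise the last checkpoint $c$ above $v$ satisfies $c\prec u$. Then
$N[c,v]\le N[u,v]\le\theta$, and $v$ is a checkpoint after all.

{\bf 2.} Suppose that $c$ and $c'$ are consecutive checkpoints with $u\prec c\prec c'\preceq v$. By
(E2), $B_{c'}$ contains $u$ as well as the $N[u,v]$ proper ancestors of $u$ in $B_v$. All of them are
proper ancestors of $c$. Thus $N[c,c']>\theta$, a contradiction.
\end{proof}

\begin{proofof}{Theorem \ref{thm:bag}}
Let $z_i(x)$ be the top of $\ball xi$, as in (E3). If $d(x,y)\le j$, then $z_{i+j}(x)\preceq z_i(y)$.
We also have
\begin{equation}\label{eq:step}
z_{i+1}(x)\in B_{z_i(x)}.
\end{equation}
Indeed, if these two vertices differ, then $z_{i+1}(x)$ has a neighbor in $\ball xi$, and this ball lies
in the subtree rooted at $z_i(x)$.

Set $R=2K+2$ and $z(x)=z_R(x)$. For $0\le i\le R$, consider the vertical path
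$$
J_i(x)=[z_{R+i}(x),z_{R-i}(x)],
$$
and let $N_i(x)$ be the value of $N$ on it. This path contains $z(x)$. If $d(x,y)\le j$ and $i+j\le R$,
then
\begin{equation}\label{eq:nested}
J_i(y)\subseteq J_{i+j}(x),\qquad\text{and hence}\qquad N_{i+j}(x)\le N_i(y).
\end{equation}

Apply Lemma \ref{lem:round} to the function $a=N_{K+1}$. By \refeq{nested}, all values of $a$ on
$\ball xK$ are between $N_{2K+1}(x)$ and $N_1(x)$. Therefore
\begin{equation}\label{eq:theta}
N_{2K+1}(x)\le\theta(x)\le N_1(x).
\end{equation}
By Lemma \ref{lem:check}.1, $J_{2K+1}(x)$ contains a $\theta(x)$-checkpoint. If it contains one that is
$\preceq z(x)$, let $c(x)$ be the last such checkpoint. Otherwise let $c(x)$ be the first
$\theta(x)$-checkpoint in $J_{2K+1}(x)$. Since $z_{4K+3}(x)\preceq c(x)\preceq x$, property (E3) gives
$$
d(x,B_{c(x)})\le4K+3=\rho.
$$

Extend the color that $x$ receives in Lemma \ref{lem:round} by the parity of the index of $c(x)$ as a
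$\theta(x)$-checkpoint. This gives $8(s+1)$ colors. It remains to show that $c(x)=c(y)$ whenever $x$ and
$y$ are adjacent and have the same color.

In this case $\theta(x)=\theta(y)=\theta$, and all checkpoints below are $\theta$-checkpoints. By
\refeq{nested}, the vertices $z(x)$, $z(y)$, $c(x)$, and $c(y)$ lie on the single vertical path $J_R(x)$.
By symmetry, assume that $z(y)\preceq z(x)$. Let $i_x$ be the number of checkpoints $c\preceq z(x)$, and
define $i_y$ similarly. The index of $c(x)$ is $i_x$ or $i_x+1$, and the index of $c(y)$ is $i_y$ or
$i_y+1$.

The path $[z_{R+1}(x),z(x)]$ contains $z(y)$ and is contained in $J_1(x)$. By \refeq{step} and
\refeq{theta}, Lemma \ref{lem:check}.2 applies to it. Hence $i_x\in\{i_y,i_y+1\}$. If $i_x=i_y+1$, then
the last checkpoint $c\preceq z(x)$ lies on this path, so it is $c(x)$ and its index is $i_y+1$. In every
case, the indices of both $c(x)$ and $c(y)$ belong to $\{i_y,i_y+1\}$. They have the same parity and are
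therefore equal. Since the two checkpoints lie on one vertical path, $c(x)=c(y)$.
\end{proofof}

We combine Theorem \ref{thm:bag} with the standard ball-growing argument; see
\cite{Awerbuch85,LinialS93}.

\begin{lemma}\label{lem:growing}
Let $F$ have at most $n$ vertices, and let $\varepsilon>0$. If $c$ and $r$ are positive integers with
$(1+1/\varepsilon)^c>n$ and $(1+\varepsilon)^r>n$, then $F$ has a $c$-coloring whose monochromatic
components have weak radius less than $r$.
\end{lemma}

\begin{proof}
We use one color in each round. At the start of a round, all uncolored vertices are available. In the
subgraph induced by the available vertices, grow a ball around any vertex until the next sphere has at most
$\varepsilon$ times as many vertices as the ball. This happens at a radius less than $r$. Color the ball,
make the ball and the sphere unavailable, and repeat while there are available vertices. The balls of one
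round are pairwise non-adjacent. A round divides the number of uncolored vertices by at least
$1+1/\varepsilon$, so $c$ rounds suffice.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $\tw G\le t$, where $t\ge2$, and let $c$ and $r$ be positive integers.
\begin{enumerate}
\item $G$ has a coloring with $16c$ colors whose monochromatic components have weak radius
$O(t^{1/c}\log^2t)$.
\item $G$ has a coloring with $O(t^{1/r}\log^2t)$ colors whose monochromatic components have weak radius
at most $15r$.
\end{enumerate}
The implied constants are absolute.
\end{corollary}

\begin{proof}
Take the coloring of Theorem \ref{thm:bag}. For a monochromatic component $Z$ and its set $B$, choose
$\pi:Z\to B$ with $d(x,\pi(x))\le\rho$ for all $x$. Let $F$ be the graph on $B$ in which two vertices are
adjacent if their distance in $G$ is at most $2\rho+1$. Color $F$ by Lemma \ref{lem:growing} with $n=t+1$,
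and extend the color of each $x\in Z$ by the color of $\pi(x)$. The map $\pi$ sends adjacent vertices to
equal or adjacent vertices. Hence it sends each new monochromatic component into a monochromatic component
of $F$. We obtain $8(s+1)c$ colors and weak radius at most $(2\rho+1)r$.

Recall that $\log(1+\delta)\ge\delta$ for $0\le\delta\le1$. For Part 1, take $s=1$,
$\varepsilon=n^{-1/c}$, and $r=\lfloor n^{1/c}\log n\rfloor+1$. For Part 2, take
$s=\lfloor\log t\rfloor+1$, so that $\rho=7$, and take $\varepsilon=n^{1/r}$ and
$c=\lfloor n^{1/r}\log n\rfloor+1$.
\end{proof}

\section{The $q$-colorability problem}\label{s:q}

We need two known families of examples.

\begin{proposition}{\bf (Erd\H{o}s \cite{Erdos59})\ }\label{prop:erdos}
There is a constant $C$ such that, for all $q\ge2$ and $g\ge3$, some graph with at most $q^{Cg}$ vertices
has girth at least $g$ and chromatic number at least $q$.
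\end{proposition}

\begin{proposition}{\bf (Stiebitz; see \cite{GyarfasJS04})\ }\label{prop:stiebitz}
For $q\ge2$ and $l\ge1$, the graph obtained from an odd cycle by $q-2$ applications of $M_l$ has chromatic
number $q+1$.
\end{proposition}

For $g=2l+1$, let $M(q,g)$ be the graph obtained in this way from $C_g$. It has at most $g^{q-1}$ vertices,
and its odd girth is at least $g$ by \refeq{myc}.

\begin{theorem}\label{thm:chi}
Let $t$ be sufficiently large, and let $g\ge3$ be odd.
\begin{enumerate}
\item If $\log^3t\le g\le t$, then $\chi(t,g)=\Theta(\log t/\log g)$.
\item If $g\le\log t/\log\log t$, then $\chi(t,g)=t^{\Theta(1/g)}$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $\tw G\le t$ and $\og G\ge g$. If the monochromatic components of a coloring have weak radius less than
$(g-1)/2$, then each color class is bipartite by Lemma \ref{lem:balls}.1. In this case $\chi(G)$ is at most
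twice the number of colors.

{\bf 1.} Apply Corollary \ref{cor:tradeoff}.1 with $c=\lceil6\log t/\log g\rceil$. Since
$t^{1/c}\le g^{1/6}$ and $\log^2t\le g^{2/3}$, the weak radius is $O(g^{5/6})$. For large $t$ this is less
than $(g-1)/2$, and so $\chi(G)\le32c$. For the lower bound, take $M(q,g)$ with
$q=\lfloor\log t/\log g\rfloor+1$. This graph has at most $t$ vertices.

{\bf 2.} If $g<32$, the upper bound follows from $\chi(G)\le t+1$. Otherwise apply Corollary
\ref{cor:tradeoff}.2 with $r=\lfloor(g-2)/30\rfloor$. We get $\chi(G)=O(t^{1/r}\log^2t)$, which is
$t^{O(1/g)}$ because $\log t\le t^{1/g}$. For the lower bound, use Proposition \ref{prop:erdos} with
$q=\lfloor t^{1/(Cg)}\rfloor$. This number is at least 2 for large $t$.
\end{proof}

\begin{theorem}\label{thm:q}
For each fixed $q\ge3$ and all sufficiently large odd $g$,
$$
g^{q/64}\le w_{K_q}(g)\le2g^{q-2}.
$$
\end{theorem}

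\begin{proof}
Let $g=2l+1$. Each row of $M(q,g)=M_l(M(q-1,g))$ has at most $g^{q-2}$ vertices. If we regard the apex as
one more row, the unions of two consecutive rows form a path decomposition. The upper bound follows from
Propositions \ref{prop:duality} and \ref{prop:stiebitz}.

For $q<32$, the lower bound follows from Corollary \ref{cor:width}, which gives $w_{K_q}(g)\ge(g-1)/14$.
Let $q\ge32$ and $c=\lfloor q/32\rfloor$. By Proposition \ref{prop:duality}, there is a graph $F$ of
treewidth $t=w_{K_q}(g)-1$ with $\og F\ge g$ and $\chi(F)>32c$. In the coloring of $F$ given by Corollary
\ref{cor:tradeoff}.1, some color class is not bipartite. Lemma \ref{lem:balls}.1 yields
$g=O(t^{1/c}\log^2t)$, that is, $t\ge g^{c-o(1)}$. Since $c>q/64$, the theorem follows.
\end{proof}

\end{document}
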